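# The Value of Money for Media Agencies in VCG Ad Auctions: Tight Bounds for Coordinated Bidding without Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

A *media agency* that bids for competing advertisers can lower their prices by holding some bids down. The advertisers who are held down must be compensated, and the model of Romano et al. [2022] does so with monetary transfers. We ask how much is lost if no money can move between advertisers. We consider VCG ad auctions in which the agency knows its clients' valuations, external bids follow an arbitrary distribution, and ties favor the agency. Each client must get, in expectation, at least its utility under truthful bidding.

We show that an agency with *no transfers* always obtains a $1/e$ fraction of the optimum with arbitrary transfers, and that this constant is tight. More precisely, if truthful bidding obtains a fraction $\tau$ of the optimum, then the fraction $\nu$ obtainable without transfers satisfies $\nu-1-\ln\nu\le\tau\le\nu$. The resulting bound is asymptotically tight for every $\tau\in(0,1)$, even with deterministic external bids. When the distribution has an explicit finite support, a strategy meeting the bound can be found in polynomial time. Finally, under *limited liability*, the worst-case fraction lies between $4\ln 2-2\approx0.77$ and $11/12$.

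## 1 Introduction

Many advertisers delegate their bidding to media agencies, so one agency often represents several participants in the same auction [Decarolis et al., 2020]. With a single slot and known valuations, collusion needs no money: only the strongest client bids, and the others would have lost anyway. With several slots, the agency may profit from lowering the bid of a client who would have won a slot, because this reduces the payments of the clients above it. That client is hurt, and it stays with the agency only if it is compensated.

Romano et al. [2022] give algorithms for two forms of compensation. With *arbitrary transfers*, the agency can pay a client. With *limited liability*, it cannot, but it can still charge one client for the clicks of another. Both forms move money between competitors, which may be unacceptable to clients or forbidden by a regulator. Without money, the agency can only compensate in kind, by sometimes giving a weaker client the position of a stronger one. This wastes value and creates another client to compensate. *How much of the agency's power survives?*

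**Original Contributions.** We answer this question for the VCG mechanism. As in Romano et al. [2022], the agency knows the valuations, ties favor the colluders, and incentive constraints hold in expectation. We use the outside option that they propose for VCG, namely the utility under truthful bidding.

We first introduce *rotation plans*, which permute bids at random within blocks of colluders, and we analyze a weighted problem over these plans. By duality, a lottery over plans satisfies every colluder without transfers and obtains a $1/e$ fraction of the optimum. This holds for any number of colluders and slots and any distribution of external bids.

We then determine the exact worst case as a function of the fraction $\tau$ of the optimum that truthful bidding obtains. There is a threshold at $\tau=1/e$. If collusion with transfers multiplies utility by at most $e$, banning transfers can remove essentially all of the gain. If it multiplies utility by more than $e$, some gain always survives. The relative loss is at most $\sqrt{2\tau}$, so a ban has little effect where collusion is most profitable. For distributions with an explicit finite support, the guarantee is achieved in polynomial time.

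Finally, we show that limited liability preserves at least a $4\ln2-2$ fraction of the optimum, and in the worst case at most $11/12$. We do not close this last gap. We make no claims about the GSP mechanism, which has no canonical outside option.

**Related Works.** The closest work is Romano et al. [2022]. It gives bi-criteria approximation schemes for its two settings, but it neither bounds the ratio of their values nor treats the setting without transfers.

The distinction between cartels with and without transfers is due to McAfee and McMillan [1992]. In their single-item model, transfers serve to elicit private valuations. Pesendorfer [2000] and Aoyagi [2003] study cartels that replace transfers with the allocation of many contracts or with rotation over time. In our model valuations are known, and the loss comes only from participation constraints.

Decarolis et al. [2020] analyze equilibria of ad auctions with an agency and no transfers. Bachrach [2010] and Brânzei et al. [2023] study the core of colluding bidders in multi-unit auctions. For repeated second-price auctions with budgets, Chen et al. [2023] give a transfer-free algorithm that leaves no client worse off, and they prove optimality in the symmetric case. Guan et al. [2026] study coordinated value maximizers in second-price auctions. To our knowledge, no earlier work bounds the worst-case cost of forbidding transfers in multi-slot auctions.

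We borrow several known ideas. Viewing a position auction as a mixture of multi-unit auctions is standard (see Devanur et al. [2015]). Randomizing within blocks resembles ironing [Myerson, 1981]. Encoding bids as paths in a graph follows Romano et al. [2022]. Lemma 3 uses a linear delay equation, for which the threshold $1/e$ is classical [Győri and Ladas, 1991]. Lemma 5 uses a discrete form of the waiting-time equation of the M/D/1 queue.

## 2 Preliminaries

An agency manages $n$ *colluders* with valuations $1\ge v_1\ge\dots\ge v_n\ge0$, which it knows. We set $v_{n+1}=0$ and write $[n]=\{1,\dots,n\}$. There are $m$ slots with click through rates $1\ge\lambda_1\ge\dots\ge\lambda_m\ge\lambda_{m+1}=0$.

The bids $b^e_1\ge b^e_2\ge\dots$ of the *external agents* lie in $[0,1]$ and are padded with zeros. They are drawn from an arbitrary joint distribution $\gamma^e$, independently of the agency's choices.

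The VCG mechanism sorts all the bids as $b_1\ge b_2\ge\dots$. The agent in position $j\le m$ receives $\lambda_j$ clicks and pays $\sum_{s=j}^m(\lambda_s-\lambda_{s+1})b_{s+1}$. Colluders win ties against external agents, and the agency chooses the order of tied colluders.

Thus, a *bidding strategy* is a pair $(\beta,\sigma)$. The *ladder* $\beta$ is a vector with $1\ge\beta_1\ge\dots\ge\beta_n\ge\beta_{n+1}=0$. The permutation $\sigma$ puts colluder $\sigma(r)$ on *rung* $r$, where it bids $\beta_r$. We denote by $\tilde r_i$ the expected revenue of colluder $i$ (its clicks times $v_i$), and by $\tilde\pi_i$ the expected payment for its clicks.

## 3 Problem Formulation

The agency chooses a distribution $\gamma$ over bidding strategies and a charge $q_i$ for each colluder. The problem of Romano et al. [2022] is

$$
\begin{aligned}
\sup_{\gamma,q}\quad&\textstyle\sum_i\mathbb E_\gamma[\tilde r_i-\tilde\pi_i]\quad\text{s.t.}\\
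\text{IC:}\quad&\mathbb E_\gamma[\tilde r_i]-q_i\ge t_i\qquad\forall i\in[n],\\
\text{IR:}\quad&\textstyle\sum_i q_i\ge\sum_i\mathbb E_\gamma[\tilde\pi_i].
\end{aligned}\tag{1}
$$

We denote its value by $OPT$. Adding the *limited liability* constraints $q_i\ge0$ gives the value $OPT_{LL}$. We introduce the *no transfers* setting, in which each colluder pays its own bill:
$$\text{NT:}\quad q_i=\mathbb E_\gamma[\tilde\pi_i]\qquad\forall i\in[n].$$
We denote its value by $OPT_{NT}$. All our results use the following outside options.

**Assumption 1.** *The mechanism is VCG, and $t_i$ is the expected utility of colluder $i$ when all the colluders bid their valuations.*

Some such assumption is necessary, since arbitrary values $t_i$ allow an unbounded loss even with one slot (Example 1). Letting $T=\sum_it_i$, we have
$$T\le OPT_{NT}\le OPT_{LL}\le OPT.$$
The examples and all the proofs are in the Supplementary Material.

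## 4 Weighted Gain Problem

In this section, we define a finite family of randomized strategies. We show that, however the colluders are weighted, one of these strategies has a large weighted gain over truthful bidding.

We first split the auction into uniform-price auctions. A *scenario* is a pair $\theta=(s,b^e)$ with $s\in[m]$. Let $\mu$ be the product of the masses $\lambda_s-\lambda_{s+1}$ with $\gamma^e$, so that $\mu$ has total mass at most $1$. In scenario $\theta$, set $c_0=0$, $c_r=b^e_{s-r+1}$ for $1\le r\le s$, and $c_r=\infty$ for $r>s$. The *number of winners* and the *price* of a ladder $\beta$ are
$$h_\beta=|\{r\in[n]:\beta_r\ge c_r\}|,\qquad p_\beta=\max\{\beta_{h_\beta+1},\,c_{h_\beta}\}.$$
The truthful ladder is $v$, and inequalities between ladders are coordinatewise.

**Lemma 1.**

(a) *The colluder on rung $r$ receives $\int\mathbf 1[r\le h_\beta]\,d\mu$ clicks and pays $\int\mathbf 1[r\le h_\beta]\,p_\beta\,d\mu$. If $r\le h_\beta$, then $c_r\le p_\beta\le\beta_r$.*

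(b) *If $\beta\le\beta'$, then $h_\beta\le h_{\beta'}$ and $p_\beta\le p_{\beta'}\le\max\{p_\beta,\beta'_{h_\beta+1}\}$.*

(c) *$t_i=\int(v_i-p_v)^+\,d\mu$.*

(d) *$OPT=\sup_{\beta\le v}U(\beta)$, where $U(\beta)=\int\sum_{r\le h_\beta}(v_r-p_\beta)\,d\mu$.*

Fix a *base ladder* $\beta\le v$. A *rotation plan* is a pair $P=(K,A)$ with $A\subseteq K\subseteq[n]$ and $n\in K$. We call the elements of $K$ *cuts* and those of $A$ *anchors*. The plan is played as follows.

- Let $\ell(r)$ be the smallest element of $A\cup\{n+1\}$ that is at least $r$. Raise the ladder to $\beta^A_r=\max\{\beta_r,v_{\ell(r)}\}$, so that $\beta\le\beta^A\le v$.
- For consecutive elements $k<k'$ of $K\cup\{0\}$, match colluders $k+1,\dots,k'$ to rungs $k+1,\dots,k'$ uniformly at random.
- Colluder $i$, when matched to rung $r$, bids $\min\{v_i,\beta^A_r\}$. Ties follow the order of the rungs.

Intuitively, anchors protect colluders by restoring competitive bids, while rotation shares the low prices with weaker colluders.

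**Lemma 2.** *When it pays its own bill under plan $P$, colluder $i$ has expected utility at least*
$$\hat u_i(P)=\int\Pr[\,i\text{ is matched to a rung}\le h_{\beta^A}]\;(v_i-p_{\beta^A})^+\,d\mu .$$
*If $A=K=[n]$, then $\hat u_i(P)=t_i$.*

Given weights $w\in[1,\infty)^n$, the *weighted gain problem* is to maximize over plans
$$G_w(P)=\sum_iw_i\big(\hat u_i(P)-t_i\big).$$
To bound its value, we place a cut at $k$ when the average of $w_1,\dots,w_k$ reaches one threshold, and an anchor when it reaches a higher one. We then average over pairs of thresholds $y(x)$ and $y(x+1)$, chosen as follows.

**Lemma 3.** *For every $\kappa>0$, there is a non-decreasing unbounded function $y:[0,\infty)\to[1,\infty)$, equal to $1$ on $[0,1)$, such that $S(x)=\int_x^\infty du/y(u)$ satisfies*
$$S(0)=\frac{e^\kappa-1}{\kappa},\qquad S(x)=\frac{e^\kappa}{\kappa\,y(x+1)}\quad\forall x\ge0.$$

**Theorem 1.** *Under Assumption 1, for every base ladder $\beta\le v$, every $w\in[1,\infty)^n$, and every $\kappa>0$, some plan $P$ satisfies*
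$$(e^\kappa-1)\,G_w(P)\ge\kappa\,U(\beta)-e^\kappa\,T.$$

## 5 No Transfers Setting

In this section, we determine the worst-case cost of forbidding transfers. Given a base ladder $\beta$, consider the following linear program over distributions $\gamma$ on plans:
$$LP(\beta)=\max_\gamma\sum_P\gamma_P\sum_i\hat u_i(P)\quad\text{s.t.}\quad\sum_P\gamma_P\,\hat u_i(P)\ge t_i\quad\forall i\in[n].\tag{2}$$
Its dual minimizes the value of the weighted gain problem over the weights, which gives the following.

**Lemma 4.** *We have $T\le LP(\beta)\le OPT_{NT}$, and $\kappa\,U(\beta)\le T+(e^\kappa-1)\,LP(\beta)$ for every $\kappa>0$.*

For $\tau\in[0,1/e]$, let $f(\tau)$ be the unique $\nu\in[1/e,1]$ with $\nu-1-\ln\nu=\tau$. For $\tau\in[1/e,1]$, let $f(\tau)=\tau$. Optimizing over $\kappa$ gives our main result.

**Theorem 2.** *Under Assumption 1, if $OPT>0$ and $\tau=T/OPT$, then*
$$\frac{OPT_{NT}}{OPT}\ \ge\ f(\tau)\ \ge\ \max\Big\{\frac1e,\ 1-\sqrt{2\tau}\Big\}.$$

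There are exponentially many plans, but they are the paths of a small acyclic graph, and $\hat u$ is additive along these paths. This makes the guarantee constructive.

**Theorem 3.** *In the setting of Theorem 2, suppose that the input is rational and $\gamma^e$ has an explicitly listed finite support. Then a solution to Problem (1) with NT constraints and value at least $f(\tau)\,OPT$ can be computed in polynomial time, as a lottery over $O(n^3)$ plans.*

Next, we show that $f$ cannot be improved. Our instances have many price levels. At level $j$, the agency can either leave a surplus $a_j$ to a single colluder or let a large class of colluders share a surplus $\eta_j$. Weights $\omega_j$ certify that compensating these classes in kind uses up all but $1-\kappa$ of the gain.

**Lemma 5.** *For every $\kappa\in(0,1)$ and integer $d\ge1$, there are sequences $a_j>0$, $\eta_j>0$, and $\omega_j\ge1$, indexed by $j\ge0$, such that*
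$$\sum_ja_j=1,\qquad\sum_j\eta_j=(1+\kappa/d)^{1-d}-(1-\kappa),$$
$$\omega_i\sum_{l=i}^ja_l\le1-\kappa+\sum_{l<j}\omega_l\eta_l\qquad\forall i,j\ge0.\tag{3}$$

**Theorem 4.** *For every $\tau\in(0,1)$, there is a sequence of instances satisfying Assumption 1, with deterministic external bids, along which $T/OPT\to\tau$ and $OPT_{NT}/OPT\to f(\tau)$. In particular, the constant $1/e$ in Theorem 2 is tight.*

## 6 Transfers with Limited Liability Setting

Under limited liability, the agency can waive a colluder's bill. It therefore only has to give colluder $i$ an expected *revenue* of $t_i$. The dual of this problem involves the weighted utility problem of Romano et al. [2022], in which valuations are inflated by multipliers. We bound its value by raising each bid to a common random fraction of an inflated valuation, capped at the truthful ladder.

**Theorem 5.** *Under Assumption 1, $OPT_{LL}\ge(4\ln2-2)\,OPT$.*

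Example 2 shows that the constant cannot exceed $11/12$. Thus, merely allowing the agency to pool its clients' bills more than doubles its worst-case guarantee.

# Supplementary Material

## A Appendix – Examples

**Example 1.** There is one slot with $\lambda_1=1$, external bids are zero, and $v=(1,\delta)$. Drop Assumption 1 and set $t=(0,\delta)$. With arbitrary transfers, colluder 1 wins for free and compensates colluder 2, so $OPT=1$. Otherwise, colluder 2 must always win, so $OPT_{LL}=OPT_{NT}=\delta$.

**Example 2.** There are $n=N+1$ slots with click through rate $1$, and $v=(1,\frac12,\dots,\frac12)$. With probability $\rho=1/(3N+1)$, there are $n$ external bids equal to $\frac14$. Otherwise, there are $N$ external bids equal to $1$ and one equal to $0$. The two scenarios have $c=(\frac14,\dots,\frac14)$ and $c=(0,1,\dots,1)$. The ladder $(1,0,\dots,0)$ gives $OPT\ge1-\rho$.

Let $x_i$ be the expected number of clicks of colluder $i$. The cumulative utility of a strategy is
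$$\int h_\beta(1-p_\beta)\,d\mu-\tfrac12\sum_{i\ge2}x_i.$$
The integral is at most $1$. Indeed, if $\beta_2<\frac14$, then $h_\beta\le1$ in both scenarios. If $\beta_2\ge\frac14$, the integral is at most $\frac34(\rho n+1-\rho)\le1$.

For $i\ge2$ we have $t_i=\rho/4$, so IC and limited liability force $\mathbb E_\gamma[x_i]\ge\rho/2$. Hence $OPT_{LL}\le1-N\rho/4$, which tends to $11/12$ as $N\to\infty$.

## B Appendix – Proofs

### Proof of Lemma 1

(a) An agent's clicks and payment are sums over $s$ with coefficients $\lambda_s-\lambda_{s+1}$. In term $s$, each of the top $s$ agents gets one click and pays $b_{s+1}$. Rung $r$ is among the top $s$ exactly when at most $s-r$ external bids exceed $\beta_r$, that is, when $\beta_r\ge c_r$. Since $c$ is non-decreasing, these rungs are $1,\dots,h_\beta$. If $h_\beta\ge1$, the highest remaining bid is $\max\{\beta_{h_\beta+1},b^e_{s-h_\beta+1}\}=p_\beta$, and $c_{h_\beta}\le p_\beta\le\beta_{h_\beta}$.

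(b) Write $h=h_\beta$ and $h'=h_{\beta'}$. Clearly $h\le h'$. If $h=h'$, both bounds on the price follow from its definition. If $h<h'$, then $\beta_{h+1}<c_{h+1}$, so
$$p_\beta\le c_{h+1}\le p_{\beta'}\le\beta'_{h+1}.$$

(c) This follows from (a), since $v_i\ge p_v$ for $i\le h_v$ and $v_i\le p_v$ for $i>h_v$.

(d) By (a), the cumulative utility of $(\beta,\sigma)$ is at most $U(\beta)$, with equality for the identity permutation. Replace $\beta$ by $\min\{\beta,v\}$. By (b), no price increases. A rung $r$ that stops winning has $v_r<c_r\le p_\beta$, so its term was negative. Hence $U$ does not decrease. Conversely, any ladder with $U(\beta)\ge U(v)=T$ is feasible with $q_i=\tilde r_i-t_i$. ∎

### Proof of Lemma 2

Fix the matching and a scenario, and write $h=h_{\beta^A}$ and $p=p_{\beta^A}$. The submitted bids, once sorted, form a ladder that is at most $\beta^A$. By Lemma 1(b), the actual price is at most $p$. No colluder bids above its valuation, so none has negative utility.

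Suppose that $i$ is matched to a rung at most $h$ and that $v_i>p$. Its bid is at least $p\ge\beta^A_{h+1}$, so it precedes every colluder matched to a rung after $h$. Its actual rung $r$ is therefore at most $h$. Since its bid is at least $p\ge c_r$, it wins and obtains at least $v_i-p$.

If $A=K=[n]$, then $\beta^A=v$ and the matching is the identity, so $\hat u_i(P)=t_i$. ∎

### Proof of Lemma 3

Let $B=(e^\kappa-1)/\kappa>1$. Define a continuous function $S$ by $S(x)=B-x$ on $[0,1]$ and $S'(x)=-\kappa e^{-\kappa}S(x-1)$ for $x>1$. For $x\ge1$, let
$$J(x)=S(x)-\kappa\int_{x-1}^xS(u)\,e^{-\kappa(x-u)}\,du.$$
Differentiating gives $J'=-\kappa J$. Moreover, $J(1)=0$, because
$$\kappa\int_0^1(B-1+u)e^{-\kappa u}\,du=(B-1)(1-e^{-\kappa})+(B-1)e^{-\kappa}=B-1.$$
Thus $J\equiv0$. It follows that $S$ has no first zero, so it is positive and decreasing. It also follows that $S(x)\le(1-e^{-\kappa})S(x-1)$, so $S(x)\to0$.

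Set $y=1$ on $[0,1)$ and $y(x)=e^\kappa/(\kappa S(x-1))$ for $x\ge1$. Then $y(1)>1$, the function $y$ is non-decreasing and unbounded, and $S'=-1/y$ except at $x=1$. The claim follows. ∎

### Proof of Theorem 1

Let $W_k=w_1+\dots+w_k$, with $W_0=0$, and let $\bar w_k=W_k/k\ge1$. For $x\ge0$, define the plan $P_x$ by
$$K=\{k:\bar w_k\ge y(x)\}\cup\{n\},\qquad A=\{k:\bar w_k\ge y(x+1)\}.$$
We prove that
$$\int_0^\infty G_w(P_x)\,\frac{dx}{y(x)}\ \ge\ U(\beta)-\frac{e^\kappa}{\kappa}\,T.\tag{4}$$
This suffices, since $dx/y(x)$ has total mass $(e^\kappa-1)/\kappa$.

*Reduction to a pointwise inequality.* Fix a scenario and a level $z\in[0,1]$, and let $k=|\{i:v_i>z\}|$. Write $h,p$ for the number of winners and the price of $\beta$, and $h_x,p_x$ for those of the raised ladder of $P_x$. Lemma 1(b) gives $h\le h_x\le h_v$ and $p\le p_x\le p_v$.

Let $Z_x$ be the expected total weight of the colluders in $[k]$ that are matched to rungs at most $h_x$, and set
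$$g_x=\mathbf 1[p_x\le z]\,Z_x-\mathbf 1[p_v\le z]\,W_k.$$
For $a\ge0$ we have $(v_i-a)^+=\int_0^1\mathbf 1[a\le z<v_i]\,dz$. Therefore,
$$G_w(P_x)=\iint g_x,\qquad U(\beta)=\iint\mathbf 1[p\le z]\min\{h,k\},\qquad T=\iint\mathbf 1[p_v\le z]\,k,$$
where the integrals are with respect to $dz\,d\mu$. By Fubini's theorem, (4) follows from
$$\int_0^\infty g_x\,\frac{dx}{y(x)}\ \ge\ \mathbf 1[p\le z]\min\{h,k\}-\frac{e^\kappa}{\kappa}\,\mathbf 1[p_v\le z]\,k.\tag{5}$$
This is trivial for $k=0$, so assume $k\ge1$.

*Two observations.* First,
$$\text{if }j\le h,\quad j\le k'\le k,\quad\text{and}\quad\bar w_{k'}\ge y(x),\quad\text{then}\quad Z_x\ge j\,y(x).\tag{6}$$
Indeed, $j\le h_x$ and $k'$ is a cut, so all the colluders matched to the first $j$ rungs count towards $Z_x$. Their expected total weight is the linear interpolation of $W$ between consecutive elements of $K\cup\{0\}$, evaluated at $j$. Every such element $l\le k'$ has $W_l\ge l\,y(x)$, which gives (6).

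Second, for $M\ge1$ let $x_M=\sup\{x:y(x)\le M\}\in[1,\infty)$. Then $y(x)\le M<y(x+1)$ on the unit interval $(x_M-1,x_M)$. Letting $x\downarrow x_M-1$ in Lemma 3 gives
$$S(x_M-1)\le\frac{e^\kappa}{\kappa M}.\tag{7}$$

*Case 1: $z<p_v$.* Here $g_x\ge0$ for all $x$, so we may assume $p\le z$ and $h\ge1$. Since $v_{h_v}\ge p_v>z$, we have $k\ge h_v\ge h$. Let $M=\max_{h\le j\le k}\bar w_j$ and take $x\in(x_M-1,x_M)$.

There is no anchor in $\{h,\dots,k\}$. Hence $\beta^A_{h+1}\le\max\{\beta_{h+1},v_{k+1}\}\le z$, and Lemma 1(b) gives $p_x\le z$. Applying (6) with an index $k'$ that attains $M$, we get $g_x\ge h\,y(x)$. This unit interval contributes at least $h$ to the integral, which proves (5).

*Case 2: $z\ge p_v$.* Here $g_x=Z_x-W_k$. Also $k\le h_v$, because $v_{h_v+1}\le p_v\le z$. Let $M=\bar w_k$.

For $x<x_M-1$, the index $k$ is an anchor. Then $\beta^A_k=v_k\ge c_k$, so the first $k$ rungs win. They are matched to the colluders in $[k]$, so $g_x=0$.

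For $x\in(x_M-1,x_M)$, (6) with $k'=k$ gives $Z_x\ge\min\{h,k\}\,y(x)$. For larger $x$, we use $Z_x\ge0$. By (7),
$$\int_0^\infty g_x\,\frac{dx}{y(x)}\ \ge\ \min\{h,k\}-W_k\,S(x_M-1)\ \ge\ \min\{h,k\}-\frac{e^\kappa}{\kappa}\,k.$$
This proves (5). ∎

### Proof of Lemma 4

By Lemma 2, LP (2) has a feasible solution of value $T$. By the same lemma, each feasible solution yields a solution to Problem (1) with NT constraints and at least the same value. Linear programming duality, with multipliers $w_i-1\ge0$, gives
$$LP(\beta)=T+\min_{w\in[1,\infty)^n}\max_PG_w(P).$$
Theorem 1 then gives $(e^\kappa-1)(LP(\beta)-T)\ge\kappa U(\beta)-e^\kappa T$, which is the claim. ∎

### Proof of Theorem 2

Lemmas 1(d) and 4 give
$$\kappa\,OPT\le T+(e^\kappa-1)\,OPT_{NT}\qquad\forall\kappa>0.\tag{8}$$
Let $\nu=OPT_{NT}/OPT$, so that $\tau\le\nu\le1$. Taking $\kappa=1$ gives $\nu\ge1/e$. If $\nu<1$, taking $\kappa=-\ln\nu$ gives $\nu-1-\ln\nu\le\tau$, and this also holds for $\nu=1$. The left side is decreasing on $(0,1]$, so $\nu\ge f(\tau)$.

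Finally, $f\ge1/e$ by definition. The bound $f(\tau)\ge1-\sqrt{2\tau}$ follows from $u-1-\ln u\ge(1-u)^2/2$ on $(0,1]$. ∎

### Proof of Theorem 3

*Finding a base ladder.* Let $\mathcal B$ consist of $0$ and all the external bids in the support. Rounding a ladder down to $\mathcal B$ preserves $h_\beta$ and does not increase $p_\beta$. Hence $U$ is maximized by a ladder with entries in $\mathcal B$.

The scenarios with $h_\beta=r$ contribute to $U(\beta)$ an amount that depends only on $\beta_r$ and $\beta_{r+1}$. A maximizer is therefore a longest path in a layered graph on $[n]\times\mathcal B$, as in Romano et al. [2022]. Capping it at $v$, as in Lemma 1(d), gives $\beta\le v$ with $U(\beta)=OPT$. The proof of Theorem 2, with $LP(\beta)$ in place of $OPT_{NT}$, shows that $LP(\beta)\ge f(\tau)\,OPT$.

*Solving LP (2).* Build a graph with source $(0,0)$, a sink, and nodes $(k,\ell)$ for $k\in[n]$ and $k\le\ell\le n+1$. Node $(k,\ell)$ records that $k$ is a cut and $\ell(k)=\ell$. There is an arc from $(k,\ell)$ to $(k',\ell')$ whenever $k<k'$ and either $\ell=k$ or $\ell'=\ell$. Both nodes with $k=n$ have an arc to the sink. There are $O(n^3)$ arcs, and the source-sink paths correspond exactly to the plans.

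An arc from $(k,\ell)$ to $(k',\ell')$ determines $\beta^A_r$ for $\max\{k,1\}\le r\le k'$. It thus determines the scenarios in which $h=h_{\beta^A}$ satisfies $k\le h<k'$, as well as $h$ and the price in each of them. In these scenarios, the probability in Lemma 2 equals $1$ for $i\le k$, equals $(h-k)/(k'-k)$ for $k<i\le k'$, and equals $0$ otherwise. Likewise, an arc to the sink determines the scenarios with $h=n$, in which everyone wins at price $c_n$.

Hence $\hat u(P)$ is a sum of polynomial-time computable vectors, one for each arc of the path. LP (2) is therefore equivalent to a polynomial-size LP over unit flows. Decomposing an optimal flow into $O(n^3)$ paths gives the lottery. ∎

### Proof of Lemma 5

Let $\delta=\kappa/d$ and $R_j=(1-\kappa)(1+\delta)^j$. Set $D_j=0$ for $j<0$, and
$$D_j=1-\kappa+\delta\sum_{l=j-d}^{j-1}D_l,\qquad a_j=D_j-D_{j-1}\qquad(j\ge0).$$
Then $a_0=1-\kappa$ and $a_{j+1}=\delta(D_j-D_{j-d})$. By induction, $a_j>0$ and $D_j<1$. Also $D_j\le R_j$, with equality for $0\le j\le d$. The limit $D$ of $D_j$ satisfies $D=1-\kappa+\kappa D$, so $\sum_ja_j=1$.

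Fix $i\ge0$ and consider the ratio $(D_j-D_{i-1})/R_j$ for $j\ge0$. Its increment from $j$ to $j+1$ has the sign of
$$a_{j+1}-\delta(D_j-D_{i-1})=\delta(D_{i-1}-D_{j-d}).$$
So the ratio is largest at $j=i+d-1$. Define
$$\omega_i=\frac{R_{i+d-1}}{D_{i+d-1}-D_{i-1}}\ge1,\qquad\eta_i=\frac{\delta R_i}{\omega_i}=(1+\delta)^{1-d}a_{i+d}.$$
Then
$$\omega_i(D_j-D_{i-1})\le R_j=1-\kappa+\sum_{l<j}\omega_l\eta_l.$$
This is (3) for $i\le j$, and for $i>j$ the left side of (3) is zero. Finally,
$$\sum_i\eta_i=(1+\delta)^{1-d}(1-D_{d-1})=(1+\delta)^{1-d}-(1-\kappa).\qquad∎$$

### Proof of Theorem 4

*The instances.* Take the sequences of Lemma 5 and integers $L\ge1$ and $\Lambda\ge2$. Set $\mu_0=1$ and, for $0\le j\le L$,
$$N_j=\Lambda^{j+1},\qquad\mu_{j+1}=\frac{\mu_j\eta_j}{a_jN_j},\qquad z_j=\sum_{l=j}^L\frac{a_l}{\mu_l}.$$
Let $N_{-1}=0$, $z_{L+1}=z_{L+2}=0$, and $n=N_L$.

- For $0\le j\le L$, *class* $j$ consists of $N_j-N_{j-1}$ colluders with valuation $z_j$. We give each of them weight $\omega_j$.
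- For $1\le j\le L+1$, there are $n$ external agents bidding $z_j$.
- There are $n(L+1)+1$ slots. The difference $\lambda_s-\lambda_{s+1}$ equals $\mu_j$ if $s=nj+1$ with $0\le j\le L+1$, and it is zero otherwise.

Dividing valuations and bids by $z_0$, and click through rates by $\lambda_1$, puts the data in $[0,1]$. This scales all utilities equally, so we work with the unscaled data.

Scenario $j$, which has $s=nj+1$, has mass $\mu_j$ and $c_1=z_{j+1}$. For $j\ge1$ it has $c_2=\dots=c_n=z_j$, and for $j=0$ it has $c_2=\infty$.

We first let $\Lambda\to\infty$, with $d$ and $L$ fixed. Since $\mu_{j+1}/\mu_j\to0$, for $i\le j\le L$ we have
$$\mu_j(z_i-z_{j+1})\to a_j,\qquad N_j\,\mu_{j+1}(z_i-z_{j+1})\to\eta_j.\tag{9}$$

*Truthful bidding.* The truthful price in scenario $j$ is $z_j$, so scenario $0$ yields no utility. By (9), the total utility from scenario $j+1$ tends to $\eta_j$. Class $j$ forms a $1-o(1)$ fraction of the first $N_j$ colluders, so the weighted utility from that scenario tends to $\omega_j\eta_j$. In particular, $T\to\sum_{j\le L}\eta_j$.

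*Arbitrary transfers.* The ladder $(z_0,0,\dots,0)$ gives
$$OPT\ge\sum_{j\le L}\mu_j(z_0-z_{j+1})\ge\sum_{j\le L}a_j.$$

*No transfers.* Take any strategy $(\beta,\sigma)$. Let $i$ be the class of $\sigma(1)$, and let $j\in\{0,\dots,L\}$ be the smallest index with $\beta_2\ge z_{j+1}$.

In a scenario $l>j$, at least two rungs win. The price is then at least $z_l$, so nobody does better than under truthful bidding. In a scenario $l\le j$, only the first rung can win, and its price is at least $z_{l+1}$. By (9) and (3), the weighted gain of the strategy over truthful bidding is at most
$$\omega_i\sum_{l=i}^ja_l-\sum_{l<j}\omega_l\eta_l+o(1)\le1-\kappa+o(1).$$
The error is uniform, because there are finitely many pairs $(i,j)$.

Under NT and IC, each colluder has a non-negative expected gain. Since all weights are at least $1$, the total gain is at most the weighted gain. Hence $OPT_{NT}\le T+1-\kappa+o(1)$.

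*Passing to the limit.* Let $\Lambda$, then $L$, and then $d$ tend to infinity. A diagonal sequence of instances satisfies
$$T\to e^{-\kappa}-1+\kappa,\qquad\liminf OPT\ge1,\qquad\limsup OPT_{NT}\le e^{-\kappa}.$$
The right side of (8) then has limit superior at most $\kappa$. This forces $OPT\to1$ and $OPT_{NT}\to e^{-\kappa}$. As $\kappa$ ranges over $(0,1)$, the value $\tau=e^{-\kappa}-1+\kappa$ ranges over $(0,1/e)$, and $f(\tau)=e^{-\kappa}$. Letting $\kappa\uparrow1$ covers $\tau=1/e$.

For $\tau>1/e$, start from the sequence for $1/e$ and increase $\mu_{L+1}$. In scenario $L+1$, every colluder wins at price zero under every strategy. So $T$, $OPT_{NT}$, and $OPT$ all increase by the same amount, which we choose to make both ratios tend to $\tau$. ∎

### Proof of Theorem 5

Let $\alpha=4\ln2-2$. Fix $\beta\le v$ and $\varepsilon>0$. By Lemma 1(d), it suffices to show that $OPT_{LL}\ge\alpha U(\beta)-n\varepsilon$.

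*Duality.* Let $\mathcal F$ be the finite set of strategies in which the bid on each rung $r$ is $\beta_r$, $v_r$, or a multiple of $\varepsilon$. Consider the LP that maximizes cumulative utility over lotteries on $\mathcal F$, subject to $\mathbb E[\tilde r_i]\ge t_i$ for all $i$. Truthful bidding is feasible, so its value is at least $T$. Therefore an optimal lottery, with $q_i=\mathbb E[\tilde r_i]-t_i$, satisfies IC, IR, and limited liability.

By duality, it suffices to find, for each $\xi\in[0,\infty)^n$, a lottery on $\mathcal F$ with
$$\sum_i\mathbb E\big[(1+\xi_i)\tilde r_i-\tilde\pi_i\big]\ge\alpha U(\beta)+\sum_i\xi_it_i-n\varepsilon.\tag{10}$$

*The lottery.* Let $V_i=(1+\xi_i)v_i$. Place the colluders on the rungs in non-increasing order of $V_i$, and denote the sorted values by $V_{(r)}$. Note that $V_{(r)}\ge v_r$. Draw $X\in[0,1]$ with
$$\Pr[X\ge u]=H(u)=\frac{1-\sqrt u}{1+\sqrt u},\qquad\text{so that}\quad\int_0^1(1-H)=\alpha.$$
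Use the ladder $\beta'_r=\max\{\beta_r,\min\{v_r,\varepsilon\lceil XV_{(r)}/\varepsilon\rceil\}\}$, which satisfies $\beta\le\beta'\le v$.

Fix a scenario. Write $h,p$ for the number of winners and the price of $\beta$, and $h',p'$ for those of $\beta'$. Inequality (10) follows by integrating
$$\mathbb E\sum_{r\le h'}(V_{(r)}-p')\ge\alpha\sum_{i\le h}(v_i-p)+\sum_{i\le h_v}\xi_i(v_i-p_v)-n\varepsilon.\tag{11}$$
If $p_v=0$, then $h=h'=h_v$ and $p'=0$, so (11) is immediate. Assume $p_v>0$, and for $V\ge p_v$ define
$$\varphi(V)=V-p-\int_p^{p_v}H(z/V)\,dz,\qquad\psi(V)=(V-p_v)\,H(p_v/V)=\big(\sqrt V-\sqrt{p_v}\big)^2.$$

*Contribution of each rung.* A rung $r\le h$ always wins. By Lemma 1(b),
$$p'\le\min\{p_v,\max\{p,XV_{(r)}\}\}+\varepsilon,$$
so this rung contributes at least $\varphi(V_{(r)})-\varepsilon$ to the left side of (11). A rung $r$ with $h<r\le h_v$ wins whenever $XV_{(r)}\ge p_v$. Since $p'\le p_v\le V_{(r)}$, it contributes at least $\psi(V_{(r)})$.

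*Undoing the sorting.* We have $-uH'(u)=\sqrt u/(1+\sqrt u)^2\le1$. Hence
$$\varphi'(V)=1+\int_{p/V}^{p_v/V}uH'(u)\,du\ \ge\ 1-\frac{p_v}V\ \ge\ 1-\sqrt{\frac{p_v}V}=\psi'(V)\ \ge\ 0.\tag{12}$$
Thus $\varphi-\psi$ and $\psi$ are non-decreasing. The contributions sum to at least
$$\sum_{r\le h}(\varphi-\psi)(V_{(r)})+\sum_{r\le h_v}\psi(V_{(r)})-n\varepsilon\ \ge\ \sum_{i\le h}\varphi(V_i)+\sum_{h<i\le h_v}\psi(V_i)-n\varepsilon.$$

*Contribution of each colluder.* For $i\le h$, (12) gives $\varphi(V_i)\ge\varphi(v_i)+\xi_i(v_i-p_v)$. Since $1-H$ is increasing,
$$\varphi(v_i)\ge\int_p^{v_i}\big(1-H(z/v_i)\big)\,dz\ge\alpha(v_i-p).$$
For $h<i\le h_v$, the inequality $2\sqrt{V_ip_v}\le v_i+V_ip_v/v_i$ gives $\psi(V_i)\ge\xi_i(v_i-p_v)$. Summing these bounds proves (11). ∎
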